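# Minimal order of finite-time seeking control with a rest state

Claude

*Autonomous unpublished manuscript*

**Summary.** Finite-time Newton seeking steers an $n$-input integrator towards the minimizer of an unknown quadratic cost, using a sinusoidal dither and $n(n+3)/2$ internal states. We determine how many internal states a continuous controller needs to make the optimum an attracting equilibrium of the actual closed loop, with the internal state at rest. Let the dither be $a[\sin\omega_1t,\dots,\sin\omega_nt]^\top$, where the $\omega_i$ are distinct positive integers with greatest common divisor one. The answer is $n$ if every $\omega_i$ is odd, and $n-1$ otherwise. The lower bound holds on every nonempty open set of strictly convex quadratics and allows arbitrary time dependence. Given noise-free measurements and known upper and lower Hessian bounds, it is attained by a periodic controller whose equilibrium is globally fixed-time stable. For an explicit zero-mean dither without the symmetry of the sinusoids, more than $n(n-1)/2$ states are necessary.

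## 1 Introduction

An optimizer that finishes in a known time is valuable whenever other control tasks have to wait for it. When only values of the cost are measured, such optimizers are built by extremum seeking control (ESC). Finite-time and fixed-time schemes of gradient type appear in [2,3]. Newton-type schemes appear in [1,4,5], and they carry a matrix estimate, as in [6]. All of them guarantee convergence only to a neighbourhood of the optimum.

Exact convergence has been obtained by other means. The local prescribed-time design of [7] uses a vanishing chirp and unbounded gains, and its limit is not an equilibrium in the usual sense. One can also identify all coefficients of a quadratic in finite time, as in [8], at the price of storing them.

Our starting point is the Newton seeking controller of Guay and Benosman [1]. It has a continuous right-hand side, a fixed sinusoidal dither and $n(n+3)/2$ internal states. Its target is a point at which the decision variable is optimal and the internal state is constant. The dither prevents that point from being a true equilibrium, and the stability claimed for it is semi-global and practical. We ask whether the target can be made a true finite-time stable equilibrium, and with how few states.

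For the plant, dither and quadratic costs of [1], with commensurate frequencies normalized to integers with greatest common divisor one, the minimal number of states is

$$
d^\ast=\begin{cases}n&\text{if all frequencies are odd},\\ n-1&\text{otherwise.}\end{cases}\tag{1}
$$

With fewer states, no continuous controller has a unique equilibrium located at the optimum for all costs in an open set (Theorem 1). With $d^\ast$ states and known two-sided Hessian bounds, the equilibrium can be made globally fixed-time stable (Theorem 2). Thus fixed-time convergence costs no more states than asymptotic convergence, and no Hessian estimate is needed. This saving depends on the dither: for another zero-mean dither, quadratically many states are necessary (Proposition 1). The lower bounds do not cover controllers whose internal state keeps moving in steady state.

We know of no earlier bound on the order of such controllers. The closest results in spirit are the internal model principles for regulation [9], for adaptation with signal detection [10] and for time-varying optimization with gradient feedback [11]. Our construction borrows four devices:

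- dead zones from adaptive control [12];
- the sine–cosine bracket of bounded ESC [13];
- computation in a register with unknown contents, as in catalytic computing [14];
- infinitely many stages within one period, as in [15].

Section 2 collects the tools and Section 3 states the problem. Section 4 contains the lower bound and the matching controller. Examples and conclusions follow in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Fixed-time stability

Consider $\dot X=f(t,X)$ with $f$ continuous. An *equilibrium* is a constant solution on $[0,\infty)$.

**Definition 1.** An equilibrium $X^\ast$ is *globally fixed-time stable* if it is uniformly Lyapunov stable and there is $T<\infty$ such that every solution, from every initial time $t_0$, exists for all $t\ge t_0$ and equals $X^\ast$ for $t\ge t_0+T$.

If solutions exist and are unique in forward time, they depend continuously on the initial time and state, uniformly on compact time intervals [16, Ch. II, Thm. 3.2].

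### 2.2 Dimension of fibres

Hurewicz's theorem states that a continuous map $X\to Y$ of compact metric spaces has a fibre of topological dimension at least $\dim X-\dim Y$ [17, Thm. VI 7]. Apply it a second time, to the projection of that fibre onto its space of connected components, which is compact, metrizable and zero-dimensional. This gives the form we need:

**(H)** A continuous map from a closed $D$-dimensional ball to $\mathbb R^d$ is constant on a connected set of dimension at least $D-d$.

## 3 Problem formulation

The plant and its measurement are

$$
\dot x=u,\qquad y=h(x+\mu(t)),\qquad x\in\mathbb R^n,
$$

with unknown cost

$$
h(x)=y^\ast+\tfrac12(x-x^\ast)^\top H(x-x^\ast),\qquad H>0 .
$$

As in [1], convergence refers to $x$, and the dither $\mu$ is never switched off.

**Assumption 1.** $\mu(t)=a[\sin\omega_1t,\dots,\sin\omega_nt]^\top$, where $a>0$ and the $\omega_i$ are distinct positive integers with greatest common divisor one.

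Any distinct commensurate frequencies take this form after a rescaling of time. The components of $\mu$ are linearly independent, and $\mu(t)=0$ exactly when $t\in\pi\mathbb Z$. The vectors $\dot\mu(0)$ and $\dot\mu(\pi)$ span a space of dimension $\nu$, where $\nu=1$ if all $\omega_i$ are odd and $\nu=2$ otherwise. Hence $d^\ast=n+1-\nu$.

A *controller of order $d$* is a system

$$
u=U(t,x,w,y),\qquad \dot w=F(t,x,w,y),\qquad w\in\mathbb R^d,\tag{2}
$$

with $U$ and $F$ continuous. Functions of time alone, such as oscillators, do not count towards the order.

Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^n$. Let $\mathcal E\subset\mathcal Q$ be the even ones, and put $D=\dim\mathcal E=1+n(n+1)/2$.

**Definition 2.** The controller *rests at the optimum* if there are a nonempty open set $\mathcal H\subset\mathcal Q$ of strictly convex costs and an open set $\Omega\subset\mathbb R^{n+d}$ with the following property. For every $h\in\mathcal H$, the closed loop has exactly one equilibrium in $\Omega$, and it has the form $(x^\ast,w_h)$.

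This holds whenever, for each $h\in\mathcal H$, an equilibrium $(x^\ast,w_h)\in\Omega$ attracts all solutions starting in $\Omega$. It therefore covers regional, semi-global and global designs, at any rate of convergence.

The construction, but not the lower bound, also uses the following assumption.

**Assumption 2.** Constants $0<\alpha<\beta$ with $\alpha I\le H\le\beta I$ are known. The values $x^\ast$ and $y^\ast$ are arbitrary.

The gain conditions in [1] likewise involve both extreme eigenvalues of $H$.

## 4 Lower bound, controller design and analysis

### 4.1 Lower bound on the order

If a connected family of costs shares one rest state, the controller must ignore every output lying between their outputs. The next lemma shows that this blind region must not hide a gradient.

**Lemma 1.** *Let $\mu$ be any continuous dither, and let a controller of order $d$ rest at the optimum. There is a subspace $L\subset\mathcal E$ of codimension at most $d$ with the following property. Let $f_j$ be a basis of $L$ and put $\varphi(t)=\max_j|f_j(\mu(t))|$, with $\varphi=0$ if $L=\{0\}$. Then every $q\in\mathcal Q$ satisfying $|q(\mu(t))|\le C\varphi(t)$ for some $C$ and all $t\ge0$ has $\nabla q(0)=0$.*

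*Proof.* Translate coordinates so that some cost in $\mathcal H$ has minimizer $0$. Take a closed ball $\mathcal B$ of $\mathcal E$ contained in $\mathcal H$. All costs in $\mathcal B$ have minimizer $0$.

Write $\Omega$ as a countable union of compact sets $\Omega_j$, and put $\mathcal B_j=\{h\in\mathcal B:(0,w_h)\in\Omega_j\}$. A limit of equilibria for convergent costs is an equilibrium for the limiting cost. By uniqueness, $\mathcal B_j$ is therefore closed and $h\mapsto w_h$ is continuous on it. By Baire's theorem, some $\mathcal B_j$ contains a closed $D$-dimensional ball.

By (H), $w_h$ has a constant value $\bar w$ on a connected set $\mathcal C\subset\mathcal B$ of dimension at least $D-d$. Let $L$ be the direction space of the affine hull of $\mathcal C$. Its codimension in $\mathcal E$ is at most $d$. Choose $\bar h$ in the relative interior of $\operatorname{conv}\mathcal C$, and $\epsilon>0$ such that $\bar h\pm\epsilon f_j\in\operatorname{conv}\mathcal C$ for all $j$.

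For each $t$, the map $y\mapsto(U,F)(t,0,\bar w,y)$ vanishes on $\{h(\mu(t)):h\in\mathcal C\}$. This set is an interval, so it contains $h(\mu(t))$ for every $h\in\operatorname{conv}\mathcal C$. Consequently,

$$
(U,F)(t,0,\bar w,y)=0\quad\text{whenever}\quad |y-\bar h(\mu(t))|\le\epsilon\varphi(t).
$$

Let $q$ be as in the statement. For small $\epsilon'>0$, the cost $\bar h+\epsilon'q$ belongs to $\mathcal H$ and has $(0,\bar w)\in\Omega$ as an equilibrium. Its minimizer must be $0$, so $\nabla q(0)=0$. ∎

**Theorem 1.** *Under Assumption 1, every controller that rests at the optimum has order $d\ge d^\ast$.*

*Proof.* Take $L$ and $\varphi$ from Lemma 1. For a nonzero linear form $\ell_0$, to be chosen, set

$$
K=\{(\lambda,\ell):\ \lambda\in\mathbb R,\ \ell\text{ a linear form},\ \lambda+\ell_0\ell\in L\}.
$$

Then $\dim K\ge n+1-d$, so it suffices to show that $\dim K\le\nu$.

If $\varphi\equiv0$, then $\lambda+\ell_0(\mu)\ell(\mu)\equiv0$ on $K$. Setting $t=0$ gives $\lambda=0$, and analyticity gives $\ell=0$. Thus $K=\{0\}$.

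Otherwise $\varphi$ has finitely many zeros $s$ modulo $2\pi$. Near each of them it is comparable to $|t-s|^{m(s)}$ for an integer $m(s)\ge1$. By Lemma 1, a linear form $\ell$ is zero if $\ell(\mu)$ vanishes to order at least $m(s)$ at every such $s$.

Choose $\ell_0$ so that $\ell_0(\mu(s))\ne0$ at the zeros $s\notin\pi\mathbb Z$, and $\ell_0(\dot\mu(s))\neq0$ at $s=0,\pi$. Note that $\varphi(0)=\varphi(\pi)$.

*Case $\varphi(0)\ne0$.* If $(0,\ell)\in K$, then $\ell_0(\mu)\ell(\mu)$, and hence $\ell(\mu)$, vanishes to order at least $m(s)$ at every zero. So $\ell=0$, and $\dim K\le1$.

*Case $\varphi(0)=0$.* Every $(\lambda,\ell)\in K$ has $\lambda=0$. The function $\ell(\mu)$ vanishes to order at least $m(s)$ at the zeros outside $\pi\mathbb Z$, and to order at least $m(s)-1$ at $s=0,\pi$. Its Taylor coefficients of order $m(s)-1$ at these two points therefore determine $\ell$. Hence $\dim K\le2$.

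If all frequencies are odd, then $\mu(t+\pi)=-\mu(t)$. In that case $m(0)=m(\pi)$ and the two coefficients are opposite, so $\dim K\le1$. ∎

### 4.2 A controller of minimal order

Let $d=d^\ast$ and $w=(w_0,\dots,w_{d-1})$. Choose $t_1,\dots,t_{d-1}\in(0,\pi)$ so that $\dot\mu(0)$, $\dot\mu(\pi)$ and the vectors $\mu(t_i)$ span $\mathbb R^n$. The rest state will be

$$
x=x^\ast,\qquad w_0=y^\ast,\qquad w_i=w_i^\ast:=\tfrac12\mu(t_i)^\top H\mu(t_i)\quad(i\ge1).\tag{3}
$$

Put $z=(x,w_1,\dots,w_{d-1})\in\mathbb R^p$, where $p=n+d-1$, and let $z^\ast$ be its value in (3). For the analysis we use

$$
E=\|z-z^\ast\|,\qquad \rho=h(x)-w_0,\qquad g=\nabla h(x).
$$

The point (3) is characterized by $E=\rho=0$.

There is no spare state, so $w_0$ has two further jobs. The controller first uses any error $E$ to raise the offset $\rho$. This offset then enables a descent in which small variations of $w_0$ serve as working memory.

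**Checkpoints.** We call the following times $s$ checkpoints, and attach to each a signal $r_s$ available to the controller.

| $s$ | $r_s$ | $m_s$ | $\sigma_s$ |
|---|---|---|---|
| $\pi\mathbb Z$ | $y-w_0$ | $2$ | $-g^\top\dot\mu(s)$ |
| $\pm t_i+2\pi\mathbb Z$ | $y-w_0-w_i$ | $1$ | $g^\top\mu(s)-(w_i-w_i^\ast)$ |

Write $\tau=s-t$. Since $y=h(x)+g^\top\mu+\frac12\mu^\top H\mu$, there are constants $c_0,C_0>0$, uniform under Assumption 2, such that for $0\le\tau\le1$,

$$
|r_s-\rho-\sigma_s\tau^{m_s-1}|\le C_0(1+E)\tau^{m_s},\tag{4}
$$

$$
c_0E\le\max_s|\sigma_s|\le C_0E,\qquad y-h(x)\ge-C_0E.\tag{5}
$$

For the first inequality in (5), note that $\sigma_{t_i}$ and $\sigma_{-t_i}$ determine $g^\top\mu(t_i)$ and $w_i-w_i^\ast$. The spanning property then determines $g$, and $\|g\|\ge\alpha\|x-x^\ast\|$.

Fix $0<\delta<1/2$ with $2\delta$ smaller than the distance between any two checkpoints. The *window* of $s$ is $0<\tau<2\delta$. Put

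$$
B=2C_0,\qquad b(\tau)=\min(\tau,2\delta-\tau)^{1/3},\qquad \chi(v)=\min(1,\max(0,v-1)).
$$

The controller has period $6\pi$ and consists of the three phases below. Every derivative that is not specified is zero.

**Reset.** In the window of $s=\pi$,

$$
\dot w_0=-G\,b(\tau)(1+r_s^2)\,\chi\!\left(\frac{-r_s}{B\tau^2}\right).\tag{6}
$$

**Tests.** In the window of every checkpoint $s\in(\pi,5\pi]$,

$$
\dot w_0=-G\,b(\tau)(1+|r_s|)\,\chi\!\left(\frac{|r_s|}{B\tau^{m_s}}\right).\tag{7}
$$

**Descent.** In the window of $s=6\pi$, write $r=y-w_0$. For $k\in\mathbb Z$, put

$$
\tau_k=\frac{2\delta}{1+2^k},\qquad S_k=B4^{-k},\qquad N_k=N\max(1,4^{-k}),\qquad \Delta_k=\frac{\Gamma S_k}{\eta N_k}.
$$

*Stage* $k$ is the interval $\tau_{k+1}\le\tau\le\tau_k$. Divide it into $N_k$ equal *rounds*, and each round into $1+6p$ equal *slots*. For a slot $I$, let $b_I$ be the tent function supported on $I$ with integral one.

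Let $R=A(z-z^\ast)$, where $A=\operatorname{diag}(H,I_{d-1})$. Its components are the $g_j$ and the $w_i-w_i^\ast$, and each can be measured in one slot. Indeed, for fixed $x$, the output is a trigonometric polynomial of degree at most $2\max_i\omega_i$. Its sine coefficients give $g$, and $w_i^\ast=\frac12(y(t_i)+y(-t_i))-y(0)$.

The form $\int b_If_1f_2\,dt$ is an inner product on these trigonometric polynomials, so it represents both kinds of linear functional. We obtain continuous functions $\psi_{I,j}(t,w_1,\dots,w_{d-1},y)$, independent of the cost, such that

$$
\int_I\psi_{I,j}\,dt=R_j\quad\text{whenever $z$ is constant on $I$.}\tag{8}
$$

They are linear in $(w,y)$ and vanish at the ends of $I$.

In the first slot of each round of stage $k$, set

$$
\dot w_0=5S_k\,b_I\,P(r/S_k),\qquad P(v)=\chi(v)\min(v-8,32).\tag{9}
$$

Then, for $j=1,\dots,p$, and for $\theta=0$ followed by $\theta=\pi/2$, use three consecutive slots:

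$$
\dot z_j=\Delta_k\,b_I\,\chi_k\sin(w_0/\varepsilon_k+\theta),\tag{10a}
$$

$$
\dot w_0=\frac{\varepsilon_k\eta}{S_k}\,\psi_{I,j}\,\chi_k\cos(w_0/\varepsilon_k+\theta),\tag{10b}
$$

$$
\dot z_j=-\Delta_k\,b_I\,\chi_k\sin(w_0/\varepsilon_k+\theta).\tag{10c}
$$

Here $\chi_k=\chi(r/S_k-3)$, which is $0$ for $r\le4S_k$ and $1$ for $r\ge5S_k$.

The gain $G$ is chosen in Lemma 3, and the constants $\Gamma,\eta,N$ in Lemma 4. Finally, take $\varepsilon_k>0$ so small that $2p\pi\varepsilon_k\le S_k/10$ and the right-hand side of (10b) is bounded in modulus by $2^{-|k|}(|y|+\|w\|)$.

### 4.3 Stability analysis

Assumptions 1 and 2 are in force throughout this subsection.

**Lemma 2.** *The controller is continuous. Closed-loop solutions exist and are unique for all forward time, and (3) is an equilibrium.*

*Proof.* Continuity needs checking only at the ends of the windows. For (6) and (7), it follows from $b(0)=b(2\delta)=0$.

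As $k\to+\infty$, the slots have length comparable to $2^{-k}$. Hence $S_kb_I$ and $\Delta_kb_I$ are $O(2^{-k})$, and (9) and (10) tend to zero locally uniformly. As $k\to-\infty$, they vanish for $r\le S_k$, and $S_k\to\infty$. The right-hand side therefore vanishes near every point at the start of the descent window.

Away from checkpoints, the right-hand side is locally Lipschitz in the state. Just after a checkpoint it is zero. This gives forward uniqueness.

In (6), $w_0$ decreases only while it exceeds the bounded signal $y$. Equation (7) has linear growth. In the descent, a given solution is constant before some stage $k_0$, or starts in that stage. From then on, $\dot z$ is bounded and $\dot w_0$ has linear growth. So there is no finite escape.

At (3), inequality (4) gives $|r_s|\le C_0\tau^{m_s}$. Thus (6) and (7) vanish. So do (9) and (10), because $C_0\tau_k^2\le S_k/2$. ∎

**Lemma 3.** *For every $\Lambda>0$ there is $G$ such that every solution starting at $t=0$ satisfies $\rho\ge\Lambda E$ at $t=5\pi$.*

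*Proof.* On $[0,5\pi]$, $E$ is constant and $\rho$ is nondecreasing. Put

$$
\bar E=\min(E,1),\qquad c_1=\min\Big(\delta,\frac{c_0}{8C_0}\Big),\qquad \kappa=\min\Big(1,\frac{c_0c_1}{8}\Big).
$$

There is $c_2\in(0,\delta]$, independent of $G$, such that at checkpoints in $\pi\mathbb Z$,

$$
|\rho|\ge\kappa E\bar E,\quad \tau\le c_2\min(|\rho|^{1/2},1)\quad\Longrightarrow\quad |r_s-\rho|\le\tfrac12|\rho|,\quad 2B\tau^2\le\tfrac12|\rho|.\tag{11}
$$

Indeed, (4) and (5) give $|r_s-\rho|\le2C_0E\tau+C_0\tau^2$. The hypotheses of (11) give $E\tau\le c_2|\rho|/\kappa$ and $\tau^2\le c_2^2|\rho|$.

*Step 1: $\rho(\pi)\ge-\kappa E\bar E$.* Suppose not. Then $\varrho(\tau)=-\rho(\pi-\tau)$ is nondecreasing and exceeds $\kappa E\bar E$. As long as $\tau\le c_2\min(\varrho^{1/2},1)$, (6) and (11) give

$$
\frac{d\varrho}{d\tau}\ge G\tau^{1/3}\Big(1+\frac{\varrho^2}{4}\Big).
$$

For $G\ge2/c_2^2$, this implies $\varrho>\frac34G\tau^{4/3}\ge\tau^2/c_2^2$. The condition on $\tau$ therefore persists up to $\tau=c_2$. Integration gives $\frac34Gc_2^{4/3}\le\int_0^\infty(1+\varrho^2/4)^{-1}d\varrho=\pi$, which is false for large $G$.

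*Step 2: $\rho(3\pi)\ge\kappa E\bar E$.* For $E=0$, this follows from Step 1. Let $E>0$ and suppose that the claim fails. Then $|\rho|\le\kappa E\bar E$ on $[\pi,3\pi]$.

Choose a checkpoint $s\in(\pi,3\pi]$ with $|\sigma_s|\ge c_0E$. For $c_1\bar E/2\le\tau\le c_1\bar E$, we have

$$
|\rho|\le\tfrac14c_0E\tau,\qquad C_0(1+E)\tau\le\tfrac14c_0E,\qquad 2B\tau\le\tfrac12c_0E.
$$

By (4),

$$
|r_s|\ge\tfrac12c_0E\tau^{m_s-1}\ge\max(2B\tau^{m_s},\,2\kappa E\bar E).
$$

So (7) increases $\rho$ by at least $G(c_1\bar E/2)^{4/3}(1+2\kappa E\bar E)$. If $G(c_1/2)^{4/3}\ge2$, this exceeds $2\kappa E\bar E$, both for $E\le1$ and for $E\ge1$. This is a contradiction.

*Step 3: amplification.* Suppose that a test at $s\in\pi\mathbb Z$ begins with $\rho=\rho_0\ge\kappa E\bar E$. By (11), it increases $\rho$ by at least

$$
\tfrac34Gc_2^{4/3}\min(\rho_0^{2/3},1)(1+\rho_0/2)\ \ge\ G'\max(\rho_0^{2/3},\rho_0),\qquad G'=\tfrac38Gc_2^{4/3}.
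$$

Take $G'\ge\max(1,\Lambda/\kappa)$, and apply this at $4\pi$ and at $5\pi$. We obtain

$$
\rho(5\pi)\ge G'\max\big((\kappa E\bar E)^{4/9},\kappa E\bar E\big)\ge G'\kappa E\ge\Lambda E.\qquad∎
$$

**Lemma 4.** *There are $\Gamma,\eta,N$ such that every solution entering the descent window with $\rho\ge(C_0+192)E$ is at the point (3) at $t=6\pi$.*

The proof is in the Appendix.

**Theorem 2.** *Under Assumptions 1 and 2, there is a continuous controller of order $d^\ast$, independent of $x$ and $6\pi$-periodic in $t$, for which (3) is a globally fixed-time stable equilibrium for every cost. Solutions starting at $t=0$ reach it within three dither periods, and all solutions reach it within six. No continuous controller of smaller order makes the optimum a globally attracting equilibrium for all these costs.*

*Proof.* Choose the parameters as in Lemma 4, and as in Lemma 3 with $\Lambda=C_0+192$. They depend only on the dither and on $\alpha,\beta$. Every solution is at (3) at the end of its first complete period $[6\pi j,6\pi(j+1)]$, and it stays there by Lemma 2.

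Continuous dependence on $[t_0,t_0+12\pi]$ is uniform for $t_0\in[0,6\pi]$. Together with periodicity, this gives uniform Lyapunov stability.

The costs of Assumption 2 contain an open subset of $\mathcal Q$. The last statement is therefore Theorem 1 with $\Omega=\mathbb R^{n+d}$. ∎

## 5 Examples

The simulation in [1] has two inputs and frequencies $150$ and $200$, and its controller has five internal states. The normalized frequencies are $3$ and $4$, so Theorem 2 gives exact global fixed-time stability with a single internal state. With frequencies $150$ and $250$, which normalize to $3$ and $5$, no one-state controller rests at the optimum, and two states suffice.

The linear order in (1) relies on the symmetry $\mu(-t)=-\mu(t)$, which lets one stored number be checked against two measurements. It can fail for other dithers.

**Proposition 1.** *Let $v(t)=2+\sin t$ and $\mu_i(t)=a\,(v(t)^{3^i}-\bar v_i)$ for $i=1,\dots,n$, where $\bar v_i$ is the mean of $v^{3^i}$. For this zero-mean dither, every controller that rests at the optimum has order $d>n(n-1)/2$.*

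*Proof.* The exponents $0$, $3^i$ and $3^i+3^j$ with $i\le j$ are distinct. So $q\mapsto q(\mu)$ identifies $\mathcal Q$ with the span of $D+n$ powers of $v$.

By Descartes' rule of signs, a nonzero combination of $l$ distinct powers has at most $l-1$ positive zeros, counted with multiplicity. Hence any Hermite interpolation problem with at most $l$ conditions at positive nodes is solvable in their span.

Suppose that $d\le n(n-1)/2$. The space $L$ of Lemma 1 then has dimension at least $n+1$. Let $k$ be the number of its common zeros in $v\in[1,3]$, counted with multiplicity. These zeros impose independent conditions on $\mathcal Q$, so $n+1\le D+n-k$. That is, $k\le n(n+1)/2$.

The quadratics in the last $n-1$ coordinates span exactly $n(n+1)/2$ powers of $v$. One of them, $q_1$, therefore interpolates $\mu_1$ at these zeros. The polynomial $q(\xi)=\xi_1-q_1(\xi_2,\dots,\xi_n)$ satisfies $|q(\mu)|\le C\varphi$ and $\nabla q(0)\neq0$. This contradicts Lemma 1. ∎

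For this dither, a controller that rests at the optimum can save at most $2n-1$ of the $n(n+3)/2$ states used in [1].

## 6 Conclusion

For quadratic costs with known Hessian bounds and a periodic sinusoidal dither, the target of finite-time Newton seeking can be made an exact, globally fixed-time stable equilibrium. The least possible order is $n$ or $n-1$, according to the parity of the normalized frequencies. Asking only for an attracting equilibrium does not lower it.

The construction uses exact measurements and arbitrarily fine scales in time and in $w_0$. It establishes what continuous controllers can achieve and is not proposed for implementation.

## Appendix

*Proof of Lemma 4.* Put $\bar\alpha=\min(\alpha,1)$ and $\bar\beta=\max(\beta,1)$. Fix $\Gamma$ with $\exp(-\bar\alpha\Gamma)\le1/8$. We choose $\eta$ small next, and then the integer $N$ large.

In a round of stage $k$, write $S=S_k$. Call the round *admissible* if it starts with $E\le S/2$ and $r\le36S$. Call it *armed* if it starts with $r\ge3S$.

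*Step 1: variation within a round.* In one round, $z$ moves by at most $4p\Delta_k$. This is at most $S/16$ for large $N$. In (10b), $w_0$ cannot cross a zero of the cosine. These slots therefore move $w_0$ by at most $2p\pi\varepsilon_k\le S/10$ in total.

In an admissible round, $E\le S$ throughout. So $\|\nabla h(x+\mu)\|\le C(S_k+\tau_k)$, and $y$ differs from its initial value $y_0$ by at most

$$
C(S_k+\tau_k)(\Delta_k+\tau_k/N_k)\le C'S_k/N.
$$

Here $C'$ is independent of $k$ and $N$. To see this, note that for $k\ge0$ the two factors are $O(2^{-k})$ and $O(2^{-k}/N)$, while for $k<0$ they are $O(S_k)$ and $O(1/N)$. Take $N$ large enough that $|y-y_0|\le S/10$.

*Step 2: the level of $r$.* Consider an admissible round, and put $\bar r=y_0-w_0$. Then $|r-\bar r|\le S/10$. Under (9), $\bar r$ cannot decrease while it is below $7.9S$, and cannot increase while it is above $8.1S$.

If the round is armed, $\bar r$ stays in $[3S,36S]$ during the first slot. There (9) reads $\dot{\bar r}=-5b_I(\bar r-8S+y-y_0)$. At the end of that slot,

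$$
|\bar r-8S|\le28\exp(-5)S+S/10<0.3S.
$$

By Step 1, we conclude:

**(a)** In an admissible armed round, $7S\le r\le9S$, and hence $\chi_k=1$, after the first slot.

If the round is not armed, $\bar r\le8.1S$ during the first slot. If $r$ ever reaches $4S$, then $\bar r\ge3.9S$ at that time, and the round ends with $r\ge3.7S$. If it never does, then $\chi_k=0$ and $P(r/S)\le0$ throughout. Thus:

**(b)** An admissible unarmed round ends with $r\le9S$. Either the next round is armed, or $z$ is constant and $\rho$ is nondecreasing during the round.

Since $9S_k=36S_{k+1}$, the bound on $r$ required for admissibility passes from each admissible round to the next.

*Step 3: contraction.* Consider an admissible armed round. Let $R$ be the residual at its start. In this step, implied constants depend only on $p$ and $\beta$.

Let $\vartheta=w_0/\varepsilon_k+\theta$ at the start of a triple (10). By (8), slot (10b) moves this phase along the flow of $\vartheta'=\cos\vartheta$ for a time

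$$
\lambda=\frac{\eta}{S}\big(R_j+O(\Delta_k)\big)=O(\eta).
$$

If $\vartheta^+$ is the resulting phase, the triple changes $z_j$ by

$$
\Delta_k(\sin\vartheta-\sin\vartheta^+)=-\Delta_k\lambda\cos^2\vartheta+O(\Delta_k\eta^2).
$$

The second triple for the same $j$ starts at phase $\vartheta+\pi/2+O(\eta)$. The two squared cosines therefore sum to $1+O(\eta)$. Using $\Delta_k\eta/S=\Gamma/N_k$, the value of $z$ after the round satisfies

$$
z^+-z^\ast=\Big(I-\frac{\Gamma}{N_k}A\Big)(z-z^\ast)+\frac{\Gamma}{N_k}\,O(\eta S+\Delta_k).
$$

Choose $\eta$ small, and then $N\ge\Gamma\bar\beta$ large, so that the $O$-term has norm at most $\bar\alpha S/16$. Then

$$
E^+-\frac S{16}\le\Big(1-\frac{\bar\alpha\Gamma}{N_k}\Big)\Big(E-\frac S{16}\Big).\tag{12}
$$

Thus admissible armed rounds preserve each of the bounds $E\le S/2$ and $E\le S/8$. A full stage of such rounds takes $E\le S_k/2$ to $E\le S_k/8=S_{k+1}/2$.

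*Step 4: conclusion.* If $\rho=0$ on entry, then $E=0$ and the solution is already at the equilibrium. Otherwise, the entry values allow us to choose $k_1$ with

$$
16E\le S_{k_1}\le(\rho-C_0E)/3.
$$

For $E>0$, take $S_{k_1}\in[16E,64E)$. For $E=0$, take $k_1$ large.

For all sufficiently negative $k$, the solution is constant and the rounds are admissible and unarmed. By (b), as long as no armed round follows, $z$ stays fixed, $\rho$ does not decrease, and the rounds in stages $k\le k_1$ remain admissible. By (5), $r\ge\rho-C_0E\ge3S_{k_1}$ during this time. So an armed round occurs no later than the first round of stage $k_1$.

The round preceding the first armed one lies in a stage $k<k_1$. It starts with $E\le S_k/16$ and, by Step 1, ends with $E\le S_k/8$. By induction, using (a) and (12), every later round is admissible and armed.

Hence $E\le S_k$ and $0\le r\le37S_k$ throughout stage $k$, for all large $k$. As $t\uparrow6\pi$, we obtain $z\to z^\ast$ and $r\to0$. Since $\mu(6\pi)=0$, it follows that $w_0=y-r\to y^\ast$. ∎
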